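# A short proof that non-monotone data can be optimally relabeled in cubic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feelders, Velikova and Daniels (2006) showed that $N$ observations, with partially ordered attribute vectors and totally ordered labels, can be made monotone with the fewest label changes in $O(N^3)$ time, counting each comparison as one step. We give a short, self-contained proof of this theorem. A standard auction assigns an integer price to each observation, and one formula turns the prices into new labels. Optimality follows by counting lowered and raised labels separately. The proof uses no flows, chain decompositions or augmenting paths, and assumes neither Dilworth's theorem nor Kőnig's.

## 1 Introduction

An applicant who scores at least as well as another on every criterion should not receive a lower rating. Recorded ratings often break this rule, and it is natural to ask for the smallest number of corrections that restores it. The main result of Feelders, Velikova and Daniels (2006) is that such a set of corrections can be found in $O(N^3)$ time for $N$ observations.

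Their proof is a sequence of reductions. Following Rademaker, De Baets and De Meyer (2006), they look for a largest independent set in the graph of violations. This graph is a partial order, so the set is an antichain, which a construction of Möhring (1985) obtains from a minimum flow. Pijls and Potharst (2011, 2014) give further algorithms for antichains and for relabeling, and Stout (2021) combines the antichain approach with faster flow algorithms. The shortest earlier route we know replaces the flow by the bipartite matching of Fulkerson (1956). Yoshida (2026, Section 2.3) records the resulting identity between the minimum number of changes and the maximum size of a matching, deducing it from the theorems of Dilworth and Kőnig.

We prove the theorem directly, using two observations:

1. Repairing a violation requires lowering its first label or raising its second, and no label is both lowered and raised. So a matching gives a lower bound immediately.
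2. After an auction for such a matching, some integer in $\{0,\dots,N\}$ is not a price. The observations priced below it determine a relabeling that attains the bound.

The auction is that of Demange, Gale and Sotomayor (1986) and Bertsekas (1988), specialized to unweighted matching. Khosla and Anand (2018) study a nearly identical loop. Cutting at an empty level is the gap argument for push–relabel algorithms (Goldberg and Tarjan 1988; Derigs and Meier 1989), which Frank and Miklós (2012) also use to prove min–max theorems. Our contribution is the count of lowered and raised labels, which lets these ideas act on the labels directly and makes the reductions unnecessary.

Section 2 fixes notation. Section 3.1 gives the algorithm, Section 3.2 proves the theorem, and Section 3.3 adds two consequences. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Preliminaries

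The data are observations $(\mathbf{x}^i,y^i)$, $i\in V=\{1,\dots,N\}$. The $\mathbf{x}^i$ lie in an arbitrary partially ordered set, and the $y^i$ lie in a totally ordered set $\mathcal{Y}$. Attribute vectors may be repeated, with equal or different labels, and the number of classes is unrestricted. A comparison counts as one step. Only $O(N^2)$ comparisons are needed, since both orders can be tabulated on the data in advance.

A *relabeling* is a vector $z\in\mathcal{Y}^N$. It is *monotone* if $\mathbf{x}^i\le\mathbf{x}^j$ implies $z^i\le z^j$. It *lowers* $i$ if $z^i<y^i$ and *raises* $i$ if $z^i>y^i$. The number of changes it makes is therefore

$$d(z)=\#\{\text{lowered observations}\}+\#\{\text{raised observations}\}.\tag{1}$$

The *violation graph* is $G=(V,E)$, where

$$E=\{(i,j)\mid \mathbf{x}^i\le\mathbf{x}^j\text{ and }y^i>y^j\}.$$

We call $M\subseteq E$ a *matching* if its pairs have distinct first entries and distinct second entries. An observation may be first in one pair and second in another.

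Let $y_{\max}$ be the largest observed label. The *envelope* of a set $S\subseteq V$ is the relabeling

$$z^i=\min\bigl(\{y_{\max}\}\cup\{y^k\mid k\in S,\ \mathbf{x}^i\le\mathbf{x}^k\}\bigr).\tag{2}$$

This is the usual formula for extending a monotone function, but here $S$ may contain violations. The envelope is always monotone, because increasing $\mathbf{x}^i$ can only shrink the set in (2).

## 3 A direct relabeling algorithm

### 3.1 The algorithm

Each observation acts both as a bidder and as an item. Bidder $i$ wants one item $j$ with $(i,j)\in E$. It takes a cheapest such item, displaces the previous holder, and increases the price by one. If no such item costs less than $N$, it retires. In Algorithm 1, $Q$ contains the waiting bidders, and $(i,j)\in M$ means that $i$ holds $j$.

**Algorithm 1** Relabeling by auction

1. Set $Q=V$, $M=\varnothing$, and $p_j=0$ for all $j\in V$.
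2. While $Q\neq\varnothing$, remove any $i$ from $Q$ and do the following.
   - If there is no $(i,j)\in E$ with $p_j<N$, then $i$ *retires*.
   - Otherwise $i$ *bids*. Choose $(i,j)\in E$ with $p_j$ smallest. If $M$ contains a pair $(h,j)$, delete it and return $h$ to $Q$. Add $(i,j)$ to $M$ and increase $p_j$ by one.
3. Choose $t\in\{0,1,\dots,N\}$ different from all $N$ prices.
4. Return the envelope $z$ of $S=\{k\mid p_k<t\}$.

After each pass through the loop, every bidder is in exactly one of three states: waiting, holding one item, or retired for good. An item has one holder if its price is positive, and none otherwise. In particular, $M$ is a matching.

### 3.2 Running time and optimality

**Theorem 1.** *For any data set as in Section 2, Algorithm 1 runs in $O(N^3)$ time and returns a monotone relabeling with the minimum number of changes. This number equals the size of the final matching $M$.*

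*Proof.* Each bid increases a price, and no price exceeds $N$. So there are at most $N^2$ bids and at most $N$ retirements, each taking $O(N)$ time. Steps 3 and 4 take $O(N^2)$ time. The output $z$ is an envelope, hence monotone. From now on, $M$ and $p$ denote final values.

*Every monotone relabeling $u$ makes at least $|M|$ changes.* For each $(i,j)\in M$, it lowers $i$ or raises $j$, since otherwise

$$u^i\ge y^i>y^j\ge u^j$$

although $\mathbf{x}^i\le\mathbf{x}^j$. A lowered observation is first in at most one pair of $M$, and a raised observation is second in at most one. By (1), $d(u)\ge|M|$.

*The output $z$ makes at most $|M|$ changes.*

- Suppose that $z$ raises $j$. Then $j\notin S$ by (2). Since $t$ is not a price, $p_j>t\ge0$, so $j$ has a holder. Thus $j$ is second in a pair $(i,j)\in M$ with $p_j>t$.
- Suppose that $z$ lowers $i$. By (2), there is a $k\in S$ with $(i,k)\in E$. Prices never fall, so $k$ cost less than $t\le N$ throughout. Hence $i$ never retired, and it bid only on items costing at most $t-1$. At the end it holds an item, on which its own bid was the last. Thus $i$ is first in a pair $(i,j)\in M$ with $p_j\le t$.

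By (1),

$$d(z)\le\#\{(i,j)\in M\mid p_j\le t\}+\#\{(i,j)\in M\mid p_j>t\}=|M|.\qquad\blacksquare$$

As an example, take $\mathbf{x}^1<\dots<\mathbf{x}^5$ with labels $(4,3,2,2,1)$. Let bidder 1 take item 2 and bidder 2 take item 3. Bidders 3 and 4 want only item 5. Starting with bidder 3, they displace each other until its price reaches 5 and bidder 4 retires. Then

$$p=(0,1,1,0,5),\qquad M=\{(1,2),(2,3),(3,5)\}.$$

With $t=2$ we get $S=\{1,2,3,4\}$ and $z=(2,2,2,2,4)$. The two cheap pairs account for the two lowered labels, and the expensive pair accounts for the raised one.

### 3.3 Two consequences

Feelders, Velikova and Daniels merge identical observations into one vertex, weighted by its multiplicity, and describe the optimum through independent sets, that is, sets containing no violating pair. That description follows from Theorem 1.

**Corollary 2.** *The observations left unchanged by Algorithm 1 form a maximum independent set of $G$, and give a maximum weight independent set after merging. Moreover, every maximum independent set of $G$ is left unchanged by some monotone relabeling, and every such relabeling is optimal.*

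*Proof.* If $I$ is independent, then by (2) its envelope changes no label in $I$. Theorem 1 gives $|I|\le N-|M|$. The observations unchanged by the output $z$ are independent and attain this bound. Identical observations receive the same label from $z$, so this set contains all copies of an observation or none, which gives the weighted statement. Finally, a monotone relabeling that fixes $N-|M|$ observations makes at most $|M|$ changes, and so is optimal. $\blacksquare$

Stopping the auction earlier trades accuracy for time, as is well known for matchings (see Assadi, Liu and Tarjan 2021). The same count carries this over to relabeling.

**Proposition 3.** *Let $T\ge1$ be an integer. Replace the test $p_j<N$ in step 2 by $p_j<T$, and in step 3 choose a $t\in\{1,\dots,T\}$ that occurs least often as a price. The algorithm then runs in $O(TN^2)$ time and returns a monotone relabeling with at most $1+1/T$ times the minimum number of changes.*

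*Proof.* There are now at most $TN$ bids. The lower bound is unchanged, and so is the argument for lowered observations, with $t\le T$ in place of $t\le N$. A raised observation $j$ has $p_j\ge t\ge1$, so it still has a holder. Only pairs $(i,j)\in M$ with $p_j=t$ can be counted twice. Exactly $|M|$ items have positive price, so there are at most $|M|/T$ such pairs. $\blacksquare$

## 4 Comparison with earlier proofs

We compare with the matching route, which already avoids the network with lower capacities used by Feelders, Velikova and Daniels. Har-Peled and Jones (2020, Lemma 2.1) give a concise account of its antichain part, citing a matching algorithm and the max-flow min-cut theorem. The table lists what a complete proof along this route must establish.

| Step of the matching route | In the proof of Theorem 1 |
|---|---|
| The violations form a partial order. | Not used. |
| A matching yields a cover by chains, which bounds every antichain. | Replaced by the count in (1). |
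| Augmenting paths can be found and applied until the matching is maximum. | Replaced by the bidding loop. |
| An alternating-path search yields a vertex cover of the same size. | Replaced by choosing a number that is not a price. |
| The vertex cover yields a maximum antichain. | Not used. |
| The labels on an antichain extend to a monotone relabeling. | Formula (2) is applied to $S$ itself, which need not be an antichain or keep its labels. |

Substituting an auction for the matching algorithm would affect only the third and fourth rows. The other simplifications come from counting lowered and raised labels. We also need no separate proof that the auction finds a maximum matching: the two inequalities in Section 3.2 certify the matching and the relabeling together.

Some argument of matching type is to be expected in any proof. Given a bipartite graph with sides $A$ and $B$, put $a<b$ for each edge $ab$, and give label 2 to $A$ and label 1 to $B$. The violation graph is the given graph, and by Corollary 2 an optimal relabeling changes exactly a minimum vertex cover. So the case of two labels already contains Kőnig's theorem, together with a cubic algorithm for it.

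The gain is in simplicity, and we claim no improvement in speed. The matching route takes $O(N^{2.5})$ time with the algorithm of Hopcroft and Karp (1973). Flow methods also accommodate real weights. Here, as in the theorem of Feelders, Velikova and Daniels, weights are multiplicities and $N$ is their sum.

## 5 Conclusions

We have proved from first principles that an optimal monotone relabeling can be computed in $O(N^3)$ time, for any partial order on the attributes, any number of totally ordered classes, and repeated observations. The algorithm consists of one loop and one formula. Its proof rests on two facts: no label moves both up and down, and $N$ prices cannot take $N+1$ values.
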